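# A Short Proof of Strong Duality for Continuous-Time Contracts with Limited Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the weak and strong duality theorems of Miao and Zhang (2015), covering one-sided and two-sided limited commitment in one argument. We treat the dual value as a promise made to the principal. The absence of a duality gap then becomes one more participation constraint, and a single perturbation establishes all the constraints without complementary slackness. Like the original, the strong duality theorem assumes a dual solution and integrability conditions, of which we need only two. In the two-sided case it also requires a feasible contract to exist. This is necessary, and it is automatic when the principal's outside value is continuous.

*JEL Classification:* C61, D86

*Keywords:* limited commitment, continuous-time contracts, strong duality, Pareto weights, stopping times

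## 1 Introduction

A contract that either party can abandon must be worth at least that party's outside option at every moment. Miao and Zhang (2015), henceforth MZ, replace this continuum of constraints by a minimization over increasing multiplier processes. Their central result is strong duality: if the minimum is attained and some integrability conditions hold, then the consumption plan read off from the minimizer is an optimal contract, and the two problems have the same value.

MZ treat the one-sided and two-sided models separately. They perturb the dual solution in three ways in the first model and in five ways in the second. Additive perturbations give the constraints as inequalities. Proportional perturbations, in both directions, give a further identity, which an integration-by-parts lemma converts into complementary slackness. Optimality then follows from the equality case of weak duality.

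The purpose of this paper is to show that one perturbation suffices. Let $w$ be the utility promised to the agent and $v$ the dual value. We leave the principal's initial Pareto weight free and charge $v$ for each unit of it, just as the dual problem charges $w$ for the agent's. By homogeneity, the resulting objective is nonnegative and vanishes at the dual solution. If either party received less than its due at some stopping time, raising its weight from that time on would make the objective negative. At positive times this gives the participation constraints. At time zero it says that the agent receives at least $w$ and the principal at least $v$. Weak duality leaves no room for either to receive more, and the proof is complete.

We obtain Theorems 1, 2, 4, and 5 of MZ in this way. (Numbers refer to their version of September 10, 2014.) For strong duality we assume, as they do, that the dual problem has a solution and that the induced plan gives the principal a payoff above $-\infty$. They also assume integrability at three perturbed multipliers in the one-sided model and at six in the two-sided model. We need it at only one of these. The two-sided theorem requires a proviso that MZ leave implicit: some feasible contract must exist. The theorem is false otherwise, and the proviso holds automatically if the principal's outside value is continuous. We do not revisit their dynamic programming results or examples.

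**Related Literature** The model and the dual problem are those of MZ, and our perturbation is their step perturbation, started at a stopping time. They also note the homogeneity of the dual value function and use it to remove a state variable. Our contribution is to use homogeneity to dispense with the proportional perturbations and with complementary slackness. Cumulative multipliers serve as Pareto weights in Marcet and Marimon (2019), and Bloise and Siconolfi (2022) develop a related recursive method based on welfare weights. Giving the objective a multiplier of its own goes back to John (1948). Monotone dual processes for borrowing constraints appear in He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998).

For weak duality we slice a multiplier into its level sets, a standard device in singular control (e.g., El Karoui and Karatzas (1991)). Jeon, Koo, and Park (2019) apply it to a one-sided contracting problem. They and Ha, Jeon, and Kim (2026) obtain strong duality in finite-horizon models with power utility by solving an obstacle problem and verifying the solution. We know of no proof other than that of MZ for the general theorems considered here.

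## 2 Limited Commitment

### 2.1 The Primal Problem

Let $\{\mathcal F_t\}_{t\ge0}$ be the augmented filtration of a Brownian motion, so that $\mathcal F_0$ is trivial. Income $Y$ is a nonnegative, continuous, adapted process with $Y_0=y$. The aggregate endowment is $A(Y_t)$, where $A$ is nonnegative and continuous. We call a process $G$ *integrable* if $E\int_0^\infty|G_t|\,dt<\infty$.

We index the agent by $a$ and the principal by $p$. When the agent consumes $c$, their discounted utility flows are

$$f^a_t(c)=e^{-\rho t}u(c),\qquad f^p_t(c)=e^{-rt}u^p(A(Y_t)-c),$$

where $\rho,r>0$. The function $u$ satisfies $u'>0$, $u''<0$, $u'(0+)=\infty$, and $u'(\infty)=0$. The function $u^p$ is increasing and concave. Both are continuous at zero, where the value $-\infty$ is allowed. Either $u^p$ is the identity and $c$ ranges over $[0,\infty)$, or $c$ ranges over $[0,A(Y_t)]$. In both cases,

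$$f^p_t(c)\le \bar f_t\equiv e^{-rt}u^p(A(Y_t)).$$

The discounted outside values are

$$R^a_t=e^{-\rho t}U_d(Y_t),\qquad R^p_t=e^{-rt}U^p_d(A(Y_t)-Y_t),$$

where $U_d$ and $U^p_d$ are Borel and real valued. We also allow $U^p_d\equiv-\infty$, which describes a fully committed principal.

A *plan* is a progressively measurable consumption process $C$ for which $f^a(C)$ and $f^p(C)$ are integrable. Party $i$'s discounted continuation value is the continuous version of

$$W^i_t(C)=E_t\left[\int_t^\infty f^i_s(C_s)\,ds\right].$$

Fix a promised value $w\ge U_d(y)$. A plan is *feasible* if $W^a_0(C)=w$ and, almost surely,

$$W^i_t(C)\ge R^i_t\quad\text{for all }t\ge0,\quad i=a,p. \tag{1}$$

**Primal problem:**

$$V=\sup\{W^p_0(C): C\text{ is feasible}\}. \tag{2}$$

### 2.2 The Dual Problem

For Pareto weights $x=(x^a,x^p)\in\mathbb R^2_{++}$, define

$$\psi_t(x)=\max_c\,\{x^af^a_t(c)+x^pf^p_t(c)\}.$$

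The maximum is attained, by the conditions on $u'$ or by compactness. Wherever it is finite, the maximizer $c_t(x)$ is unique. The function $\psi_t$ is convex and linearly homogeneous. Writing $e_i$ for the unit vector of party $i$, we have the envelope formula

$$\frac{\psi_t(x+\varepsilon e_i)-\psi_t(x)}{\varepsilon}\ \downarrow\ f^i_t(c_t(x))\quad\text{as }\varepsilon\downarrow0. \tag{3}$$

Indeed, the quotient is monotone by convexity, and it lies between $f^i_t(c_t(x))$ and $f^i_t(c_t(x+\varepsilon e_i))$ by the definition of a maximum. Moreover, $c_t(x+\varepsilon e_i)\to c_t(x)$. This is because $c_t(x)$ remains strictly better than $c_t(x)\pm\eta$ for small $\varepsilon$, so concavity keeps the new maximizer within $\eta$ of it.

Let $\mathcal I$ be the set of pairs $X=(X^a,X^p)$ of adapted, nondecreasing, right-continuous processes with positive initial values such that

$$\psi(X)\text{ and }X^p\bar f\text{ are integrable},\qquad E\int_{(0,\infty)}|R^i_t|\,dX^i_t<\infty,\quad i=a,p. \tag{4}$$

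For $X\in\mathcal I$, set

$$L(X)=E\int_0^\infty\psi_t(X_t)\,dt-\sum_{i}E\int_{(0,\infty)}R^i_t\,dX^i_t.$$

**Dual problem:**

$$v=\inf\{L(X)-X^a_0w:\ X\in\mathcal I,\ X^p_0=1\}. \tag{5}$$

### 2.3 Weak and Strong Duality

The proofs of the two theorems below are in Appendix A.

**Theorem 1** (*weak duality*) *If a plan $C$ satisfies (1) for all $t>0$, then for every $X\in\mathcal I$,*

$$X^a_0W^a_0(C)+X^p_0W^p_0(C)\le L(X). \tag{6}$$

*Equality holds if and only if $C_t=c_t(X_t)$ $dt\otimes dP$-almost everywhere and $\int_{(0,\infty)}(W^i_t(C)-R^i_t)\,dX^i_t=0$ almost surely for $i=a,p$.*

The equality conditions come at no extra cost, and we record them because MZ do. Only the inequality is used below.

**Theorem 2** (*strong duality*) *Let $X^*$ solve the dual problem (5), and put $C^*_t=c_t(X^*_t)$. Assume that*

*(i) the negative part of $f^p(C^*)$ is integrable;*

*(ii) the positive part of $\psi(X^*+\delta e_a)$ is integrable for some $\delta>0$;*

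*(iii) $U^p_d$ is lower semicontinuous (possibly identically $-\infty$), or a feasible plan exists.*

*Then $C^*$ solves the primal problem (2), and $V=v$.*

The proof rests on the fact that the normalization $X^p_0=1$ is harmless. Once it is removed, we may raise the principal's weight at time zero. Up to scale, this shrinks all the original multipliers at once. Its first-order condition is $W^p_0(C^*)\ge v$, which is exactly the inequality that weak duality does not supply.

## 3 One-Sided and Two-Sided Limited Commitment

We now match the notation above with that of MZ.

### 3.1 One-Sided Limited Commitment

Take $A(y)=y$, $u^p(c)=c$, and $U^p_d\equiv-\infty$, and let $e^{-rt}Y_t$ be integrable. Condition (4) forces $X^p$ to be constant, so $X^p\equiv1$ in (5). With $\tilde u(z)=\max_c\{zu(c)-c\}$ and $I=(u')^{-1}$,

$$\psi_t(x,1)=e^{-rt}\big(Y_t+\tilde u(xe^{(r-\rho)t})\big),\qquad c_t(x,1)=I\big(e^{(\rho-r)t}/x\big).$$

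Thus (4) is conditions (15)–(16) of MZ, (5) is their dual problem, and Theorem 1 gives their Theorem 1.

Their Theorem 2 assumes that $C^*$ has a finite present value, which implies (i). It also assumes their condition (16) for $X^{a*}+\delta$, which implies (ii). Condition (iii) holds trivially. Their Theorem 2 therefore follows from ours, and its hypotheses on $X^{a*}(1\pm\delta)$ can be deleted.

### 3.2 Two-Sided Limited Commitment

Take $\rho=r$ and write $X^p=1+H$. Then $e^{\rho t}\psi_t(x,1+h)$ is the dual function of MZ, (4) is their conditions (50)–(53), and (5) is their dual problem. Dividing (6) by $X^p_0=1+h$ gives their Theorem 4, whose first-order condition says that $C_t=c_t(X_t)$.

Our condition (i) is condition (i) of their Theorem 5, where it takes the place of a finite present value for consumption. Our condition (ii) is part of their condition (ii). Their hypotheses on $X^{a*}(1\pm\delta)$, $H^*+\delta$, and $H^*(1\pm\delta)$ can be deleted.

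Finally, let $\tilde V(x,h)$ be the infimum of $L(X)$ over $X\in\mathcal I$ with $X_0=(x,1+h)$. Homogeneity gives $\tilde V(x,h)=(1+h)\tilde V(x/(1+h),0)$. Hence $V=v$ can be written in their form:

$$V=\inf_{x>0}\,\{\tilde V(x,0)-xw\}=\inf_{x>0,\,h\ge0}\frac{\tilde V(x,h)-xw}{1+h}.$$

The first equality is also the value formula for the one-sided model.

Condition (iii) is not stated by MZ. It excludes no case in which their conclusion is true, since that conclusion provides a feasible plan. Nor can it be omitted, because the dual problem does not involve $R^p_0$. For example, let

$$Y_t=y+t,\quad A(Y_t)=2Y_t,\quad u(c)=2\sqrt c,\quad u^p(c)=c,\quad U_d\equiv0,\quad U^p_d\equiv-1/r,\quad w=2/r.$$

Theorem 1, applied to $C\equiv1$, shows that $X^*\equiv(1,1)$ solves (5), and all the integrability conditions of MZ hold. Now raise $U^p_d$ at the single point $y$ above $v$. The dual problem is unchanged, but no feasible plan remains.

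## 4 Conclusion

Given a dual solution and conditions (i)–(iii), participation, promise keeping, and the absence of a duality gap all follow from one first-order inequality and weak duality. The argument uses neither the Markov property of income nor equal discount rates, so it also covers two-sided limited commitment with $\rho\ne r$. The existence of a dual solution remains a separate question, as it is in MZ.

## Appendix

## A Proofs

Stopping times may be infinite, and every process is set to zero at $t=\infty$. For any plan $C$ and stopping time $\tau$, optional sampling gives

$$E[W^i_\tau(C)]=E\int_\tau^\infty f^i_t(C_t)\,dt. \tag{A.1}$$

We also use the optional section theorem (Dellacherie and Meyer (1978), Theorem IV.84): *if the projection on $\Omega$ of an optional set $S\subset[0,\infty)\times\Omega$ has positive probability, then there is a stopping time $\tau$ with $P(\tau<\infty)>0$ and $(\tau(\omega),\omega)\in S$ whenever $\tau(\omega)<\infty$.* Its only role is to accommodate outside values that are merely measurable. If they are continuous, any violation of a constraint occurs with positive probability at a fixed rational date, and one can take $\tau$ equal to that date on the violating event and $\infty$ elsewhere.

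**Proof of Theorem 1:** Fix $i$, and write $f^i_t=f^i_t(C_t)$ and $W^i_t=W^i_t(C)$. For $s>0$, let $\tau_s=\inf\{t\ge0:X^i_t\ge s\}$. Right continuity gives $\{\tau_s\le t\}=\{X^i_t\ge s\}$. Hence $\tau_s$ is a stopping time, it is zero exactly when $s\le X^i_0$, and

$$X^i_t=\int_0^\infty \mathbf 1_{\{\tau_s\le t\}}\,ds,\qquad \int_{(0,\infty)}G_t\,dX^i_t=\int_{X^i_0}^\infty G_{\tau_s}\,ds$$

for every measurable $G$ that is nonnegative or $dX^i$-integrable.

Suppose that the positive part of $X^if^i$ is integrable. By Fubini's theorem and (A.1),

$$\begin{aligned}E\int_0^\infty X^i_tf^i_t\,dt&=\int_0^\infty E[W^i_{\tau_s}]\,ds\\&=X^i_0W^i_0+E\int_{(0,\infty)}R^i_t\,dX^i_t+E\int_{(0,\infty)}(W^i_t-R^i_t)\,dX^i_t.\end{aligned} \tag{A.2}$$

In the last line, the second term is finite by (4) and the third is nonnegative by (1). So $X^if^i$ is in fact integrable.

The supposition holds for $i=p$ because $f^p\le\bar f$. It then holds for $i=a$ because $X^af^a\le\psi(X)-X^pf^p$. Summing (A.2) over $i$ yields

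$$L(X)-\sum_iX^i_0W^i_0=E\int_0^\infty\Big(\psi_t(X_t)-\sum_iX^i_tf^i_t\Big)dt+\sum_iE\int_{(0,\infty)}(W^i_t-R^i_t)\,dX^i_t.$$

Every integrand on the right is nonnegative, which gives (6) and the conditions for equality. Q.E.D.

**Proof of Theorem 2:** *Step 1. We promise $v$ to the principal.* For any $X\in\mathcal I$, the pair $X/X^p_0$ is admissible in (5). Since $L$ is linearly homogeneous,

$$D(X)\equiv L(X)-X^a_0w-X^p_0v\ \ge\ 0=D(X^*). \tag{A.3}$$

Define $\hat R^a_0=w$, $\hat R^p_0=v$, and $\hat R^i_t=R^i_t$ for $t>0$. Counting $X^i_0$ as a jump at time zero, we have

$$D(X)=E\int_0^\infty\psi_t(X_t)\,dt-\sum_iE\int_{[0,\infty)}\hat R^i_t\,dX^i_t.$$

*Step 2. We check integrability.* For $0<\varepsilon\le\delta$, let

$$q^i_t(\varepsilon)=\frac{\psi_t(X^*_t+\varepsilon e_i)-\psi_t(X^*_t)}{\varepsilon}.$$

By (3), $f^i(C^*)\le q^i(\varepsilon)\le q^i(\delta)$. The upper bound has an integrable positive part, by (ii) for $i=a$ and by $q^p(\delta)\le\bar f$ for $i=p$. The lower bound has an integrable negative part, by (i) for $i=p$ and, for $i=a$, by

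$$X^{a*}f^a(C^*)\ge\psi(X^*)-X^{p*}\bar f,\qquad X^{a*}\ge X^{a*}_0>0.$$

All three processes are therefore integrable. In particular, $C^*$ is a plan. Write $W^i=W^i(C^*)$.

*Step 3. We show that $W^i_t\ge\hat R^i_t$ for all $t\ge0$, almost surely.* Suppose that this fails for some $i$. Then, for some $n$, the optional set $\{W^i<\hat R^i,\ |\hat R^i|\le n\}$ has a projection of positive probability. The section theorem gives a stopping time $\tau$ with $|\hat R^i_\tau|\le n$ and $E[W^i_\tau-\hat R^i_\tau]<0$. Set

$$X^\varepsilon=X^*+\varepsilon e_i\mathbf 1_{[\tau,\infty)},\qquad 0<\varepsilon\le\delta.$$

This pair belongs to $\mathcal I$, since $q^i(\varepsilon)$ and $\bar f$ are integrable and $\hat R^i_\tau$ is bounded. By (A.3), (3), dominated convergence, and (A.1),

$$0\le\frac{D(X^\varepsilon)-D(X^*)}{\varepsilon}=E\int_\tau^\infty q^i_t(\varepsilon)\,dt-E[\hat R^i_\tau]\ \longrightarrow\ E[W^i_\tau-\hat R^i_\tau]<0$$

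as $\varepsilon\downarrow0$. This is a contradiction.

*Step 4. We apply weak duality.* By Step 3, $C^*$ satisfies (1) for $t>0$, and $W^a_0\ge w$ and $W^p_0\ge v$. Any plan $C$ that satisfies (1) for $t>0$ obeys

$$X^{a*}_0W^a_0(C)+W^p_0(C)\le L(X^*)=X^{a*}_0w+v$$

by Theorem 1. Taking $C=C^*$ gives $W^a_0=w$ and $W^p_0=v$. Taking any feasible $C$ gives $W^p_0(C)\le v$.

Only (1) at $t=0$ remains. For the agent it is the assumption $w\ge U_d(y)$. For the principal we use (iii). If a feasible plan $C$ exists, then $R^p_0\le W^p_0(C)\le v$. If $U^p_d$ is lower semicontinuous, then $R^p_0\le\liminf_{t\downarrow0}R^p_t\le\lim_{t\downarrow0}W^p_t=v$. Hence $C^*$ is feasible and optimal, and $V=v$. Q.E.D.
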